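\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\large\bf Exponential Bounds for Sums Stopped at a Time\\ with a Given Law.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We bound the tail of a sum of centered i.i.d.\ random variables with finite variance, taken up to an arbitrary stopping time, in terms of the laws of the summand and of the time. If the summands have a finite moment of order greater than two, then for every law of the time some randomized stopping time attains the bound, up to constant factors in the level and in the probability. These factors do not depend on the law of the time. Finite variance alone does not suffice for this converse.

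\smallskip
\noindent{\it Key words:} Random sum, stopping time, Cram\'er transform, convex minorant, relative entropy.
}

\section*{1. Introduction.}

Fix a probability space with a filtration $\F_0\subset\F_1\subset\dots$ Let $\xi,\xi_1,\xi_2,\dots$ be identically distributed, with $\E\xi=0$ and $\E\xi^2=1$, where $\xi_n$ is $\F_n$-measurable and independent of $\F_{n-1}$. Write $S_n=\xi_1+\dots+\xi_n$. The number of summands $\eta$ is a stopping time with values in $\{1,2,\dots\}$, of which we know only the tail
$$H(n)=\Prob(\eta>n).$$
No moments of $\eta$ are assumed. Put
$$V(x)=\sup\Prob(S_\eta>x),$$
where the supremum is over all such spaces, filtrations and stopping times with the given laws of $\xi$ and $\eta$. Thus randomized stopping is allowed. Let $V_0(x)$ be the value of $\Prob(S_\eta>x)$ when $\eta$ is independent of the summands. Such an $\eta$ can be included in $\F_0$, so $V_0\le V$. Left tails are treated by changing the sign of $\xi$.

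{\bf We seek explicit upper and lower estimates of $V$ which match for every law of $\eta$.}

Wald's identity and Chebyshev's inequality give the elementary bound $V(x)\le x^{-2}\E\eta$. The main theorem of (Migdashiev and Ostrovsky, 2004) states that $V_0(x)\le\E\,Q(x/\sqrt\eta)$, where $Q$ bounds the tails of all the sums $S_n/\sqrt n$ at once. It requires independence, and the use of one $Q$ for all $n$ can lose a power of $x$ in the exponent (Example 1). For stopping times that paper has a weaker bound, derived from a moment inequality.

For a non-random number of summands, Chernoff's bound after one truncation is essentially sharp; see (Hahn and Klass, 1997), (Hitczenko and Montgomery-Smith, 2001), (Klass and Nowicki, 2007). Averaging over $\eta$ carries such results over to $V_0$, but not to $V$.

For stopping times there are two general methods. One applies Markov's inequality after comparing the moments of $S_\eta$ with those for an independent index (Klass, 1988). The constant in the comparison of $L_q$ norms can be taken independent of $q$ (Hitczenko, 1994). The other starts from
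\begin{equation}\label{split}
V(x)\le H(n)+\Prob\big(\max_{k\le n}S_k>x\big)
\end{equation}
and uses a maximal exponential inequality, such as those in (Howard et al., 2020). Example 3 shows that both methods can miss the order of magnitude of the quantiles.

Asymptotics for subexponential summands are given in (Denisov et al., 2010). For Brownian motion, optimal stopping with a prescribed law of the time is studied in (Bayraktar and Miller, 2019), (Beiglb\"ock et al., 2018), (Deng and Zhang, 2026), where the solutions are described by dynamic programming or by barriers. We know of no earlier two-sided estimate of $V$ for general laws.

\medskip
We now define the quantities in our bounds. For a centered variable $Y$ let
$$\varphi_Y(\lambda)=\log\E e^{\lambda Y},\qquad
\psi_Y(d)=\inf_{\lambda>0}\frac{\varphi_Y(\lambda)+d}{\lambda},\quad d\ge0 .$$
The function $\psi=\psi_Y$ is the inverse of the Cram\'er transform: by Chernoff's bound, a sum of $n$ independent copies of $Y$ exceeds $n\psi(u/n)$ with probability at most $e^{-u}$. It is nonnegative, nondecreasing and concave, and is either finite everywhere or identically infinite. Hence $n\psi(u/n)$ is nondecreasing in $n$, and
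\begin{equation}\label{conc}
\psi(td)\le t\psi(d)\ \ (t\ge1),\qquad
\sum_{i=1}^n\psi(d_i)\le n\psi\Big(\frac1n\sum_{i=1}^nd_i\Big).
\end{equation}
H\"older's inequality gives $\psi_{Y+Y'}\le\psi_Y+\psi_{Y'}$ for arbitrarily dependent $Y,Y'$; see (Rio, 2017) for this calculus. For $z\in(0,\infty]$ put
$$\zeta_i=\xi_i\wedge z-\E(\xi\wedge z),\qquad Z_n=\zeta_1+\dots+\zeta_n,$$
and write $\varphi_z,\psi_z$ for the functions associated with $\zeta_1$.

Fix $\delta\in(0,1)$. Let $N=\min\{n:H(n)\le\delta\}$ and
$$L(n)=\max\Big(1,\ \log\frac{H(n)}{\delta}\Big)\quad(0\le n<N),\qquad L(N)=0 .$$
Let $r$ be the greatest convex minorant of $L$ on $\{0,\dots,N\}$, and let $d_n=r(n-1)-r(n)$. Then $d_1\ge\dots\ge d_N>0$. Also $r(n)=L(n)$ for $n=0$, for $n=N$, and whenever $d_n>d_{n+1}$. Our level is
\begin{equation}\label{X}
X(\delta,z)=\sum_{n=1}^N\psi_z(d_n).
\end{equation}
Finally, set $A_\delta=\E(\eta\wedge N)$ and
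$$z_\delta=\min\{z\ge\sqrt N:\ A_\delta\Prob(\xi>z)\le\delta\},\qquad X_\delta=X(\delta,z_\delta).$$

Theorem 1 gives, with no further assumption,
$$V(X_\delta)\le3\delta .$$
If $\E|\xi|^s\le K$ for some $s>2$, then Theorem 2 gives, for $0<\eps<1$,
$$V(cX_\delta)\ge c\delta,\qquad V\big((1-\eps)X_\delta-Cz_\delta\big)\ge c\delta ,$$
with $c=c(s,K)>0$ and $C=C(s,K,\eps)$, for all $\delta$ and all laws of $\eta$. So under this moment condition $X_\delta$ always has the right order, and it has the right leading constant when $z_\delta=o(X_\delta)$. Theorem 3 shows that $s=2$ is not enough. Theorem 4 gives the corresponding estimates for $V_0$.

The truncation follows (Hahn and Klass, 1997). Conditioning on the rare event and counting its relative entropy is a device of (Csisz\'ar, 1984), and Lemma 3 uses Cram\'er's change of measure. Convex hulls arise from similar nested entropy constraints in random energy models and branching random walks (Bovier and Kurkova, 2004), (Mallein, 2015). The following elementary lemma explains their role here.

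\head{Lemma 1.} {\it Let $\psi=\psi_z$ be finite and $X=X(\delta,z)$.

(a) If $D_1,\dots,D_N\ge0$ and $\sum_{i>n}D_i\le L(n)$ for $0\le n<N$, then $\sum_n\psi(D_n)\le X$.

(b) If $g_1\ge\dots\ge g_N>0$ and $L(n)\le1+\sum_{i>n}g_i$ for $0\le n<N$, then $X\le\sum_n\psi(g_n)+\psi(g_N)/g_N$.}

\head{Proof.} Take any $D_n\ge0$ and $g_1\ge\dots\ge g_N>0$. Let $w_n$ be the right derivative of $\psi$ at $g_n$, and $w_0=0$. Then $w_0\le w_1\le\dots\le w_N\le\psi(g_N)/g_N$. Concavity and summation by parts give
$$\sum_{n=1}^N\big(\psi(D_n)-\psi(g_n)\big)\le\sum_{n=1}^Nw_n(D_n-g_n)
=\sum_{n=0}^{N-1}(w_{n+1}-w_n)\sum_{i>n}(D_i-g_i).$$
For (a) take $g_n=d_n$. If $w_{n+1}>w_n$, then $n=0$ or $d_n>d_{n+1}$. In that case $\sum_{i>n}d_i=r(n)=L(n)$, so the inner sum is nonpositive. For (b) take $D_n=d_n$. Every inner sum is then at most 1. $\Box$

\medskip
{\it Below, $c$ and $C$ are positive constants whose values may change between occurrences. In the theorems and lemmas they never depend on $\delta$, on $z$ or on the law of $\eta$.}

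\section*{2. Main result. Upper bound for stopping times. Examples.}

\head{Theorem 1.} {\it Let $\E\xi=0$, $\E\xi^2=1$. For every stopping time $\eta$ with tail $H$, every $\delta\in(0,1)$ and every $z\in(0,\infty]$,
\begin{equation}\label{upper}
\Prob\Big(\max_{1\le n\le\eta}S_n>X(\delta,z)\Big)\le\delta+H(N)+A_\delta\Prob(\xi>z).
\end{equation}
In particular, $V(X_\delta)\le3\delta$ and $V(X(\delta,\infty))\le2\delta$.}

\medskip
For constant $\eta$, $z=\infty$ and $\delta\le1/e$, inequality (\ref{upper}) is exactly the maximal form of Chernoff's bound.

\head{Proof.} Write $X=X(\delta,z)$; we may assume that $\psi_z$ is finite. Put
$$\tau=\inf\{n\ge1:Z_n>X\},\qquad B=\{\tau\le\eta\wedge N\}\in\F_N.$$
Since $\{\eta\ge i\}\in\F_{i-1}$, the probability that $\xi_i>z$ for some $i\le\eta\wedge N$ is at most $A_\delta\Prob(\xi>z)$. Outside this event and $\{\eta>N\}$ we have $S_n\le Z_n$ for all $n\le\eta$, because $\E(\xi\wedge z)\le0$. So it suffices to show that $\Prob(B)\le\delta$. Suppose that $\Prob(B)>\delta$.

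Let $\E_B$ denote expectation conditional on $B$. Define $f_n=\Prob(B\,|\,\F_n)$, which is a.s.\ positive on $B$, and
$$R_n=\E_B\log\frac1{f_n}=\frac{\E[f_n\log(1/f_n)]}{\Prob(B)},\qquad D_n=R_{n-1}-R_n .$$
These numbers are finite, and $R_N=0$.

We first bound $R_n$ for $n<N$. The event $B\cap\{\eta\le n\}$ belongs to $\F_n$, so $f_n\in\{0,1\}$ on $\{\eta\le n\}$. On $\{\eta>n\}$ we use the tangent inequality $t\log(1/t)\le(l-1)t+e^{-l}$ with $l=L(n)\ge1$. This gives
$$\Prob(B)R_n\le(L(n)-1)\Prob(B)+e^{-L(n)}H(n)\le(L(n)-1)\Prob(B)+\delta .$$
Therefore
\begin{equation}\label{budget}
D_{n+1}+\dots+D_N=R_n\le L(n).
\end{equation}

Next let $1\le n\le N$, and take $\lambda\ge0$ with $\varphi_z(\lambda)<\infty$. The variable
$$Y_n=\exp\big(1_{\{\tau\ge n\}}(\lambda\zeta_n-\varphi_z(\lambda))\big)$$
is $\F_n$-measurable, and $\E(Y_n|\F_{n-1})=1$. Hence
$$\E_B\frac{Y_nf_{n-1}}{f_n}=\frac{\E[Y_nf_{n-1};\,f_n>0]}{\Prob(B)}\le1 .$$
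By Jensen's inequality, $\E_B\log Y_n\le D_n$. The choice $\lambda=0$ shows that $D_n\ge0$. For $\lambda>0$, since $\varphi_z\ge0$, we get $\lambda\E_B[\zeta_n;\tau\ge n]\le\varphi_z(\lambda)+D_n$. Optimizing in $\lambda$ gives
$$\E_B[\zeta_n;\tau\ge n]\le\psi_z(D_n).$$
On $B$ we have $\tau\le N$ and $Z_\tau>X$. Summing over $n$ and using (\ref{budget}) and Lemma 1(a), we obtain
$$X<\E_BZ_\tau\le\sum_{n=1}^N\psi_z(D_n)\le X,$$
a contradiction. $\Box$

\medskip
In the examples $\delta=e^{-p}$ with $p\ge1$, $\psi=\psi_\infty$ and $X=X(\delta,\infty)$. We assume that
\begin{equation}\label{tail}
-\log\Prob(\xi>t)\sim(t/\gamma)^m\quad(t\to\infty)\qquad\text{for some }m>1,\ \gamma>0 .
\end{equation}
Then $\varphi_\infty(\lambda)\sim\lambda^2/2$ as $\lambda\downarrow0$, and Laplace's method gives $\varphi_\infty(\lambda)\sim\sup_{t>0}(\lambda t-(t/\gamma)^m)$ as $\lambda\to\infty$. Thus
$$\psi(d)\sim\sqrt{2d}\quad(d\to0),\qquad\psi(d)\sim\gamma d^{1/m}\quad(d\to\infty).$$

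\medskip\noindent{\it Example 1.} Let $\log H$ be concave and $N\ge2$. Then $L(n)\ge p(1-n/(N-1))$ for $n<N$, and Lemma 1(a) and (\ref{conc}) give
$$(N-1)\psi\big(p/(N-1)\big)\le X\le N\psi(p/N).$$
So $X\sim N\psi(p/N)$ when $N\to\infty$. As $p\to\infty$ we find:
$$\begin{array}{lll}
H(n)=e^{-\alpha n}\ \text{(geometric)}: & N\sim p/\alpha, & X\sim p\,\psi(\alpha)/\alpha;\\[1mm]
\eta-1\ \text{Poisson}: & N\sim p/\log p, & X\sim\gamma p\,(\log p)^{1/m-1};\\[1mm]
H(n)=\exp(-n^a),\ a>1: & N\sim p^{1/a}, & X\sim\gamma p^{(a+m-1)/(am)}.
\end{array}$$

For the geometric law with mean $A\ge2$ we have $N\le2Ap$, so $X\le2Ap\,\psi(1/(2A))\le Cp\sqrt A$. Hence
$$\sup_{A\ge2}V(x\sqrt A)\le Ce^{-cx},\qquad x\ge0 .$$
This uses only that $\E e^{\lambda\xi}<\infty$ for some $\lambda>0$. For $1<m<2$, formula (5) of (Migdashiev and Ostrovsky, 2004) has the smaller power $x^{2m/(m+2)}$ in the exponent, up to logarithms, even for independent $\eta$. In particular, the lower bound stated as formula (8) there cannot hold in that range.

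\medskip\noindent{\it Example 2.} Let $H(n)=\exp(-n^a)$ with $0<a<1$, and put $g_n=n^a-(n-1)^a$. Apply Lemma 1(a) to $(g_1,\dots,g_{N-1},0)$ and Lemma 1(b) to $(g_1,\dots,g_N)$:
$$\sum_{n<N}\psi(g_n)\le X\le\sum_{n\le N}\psi(g_n)+\frac{\psi(g_N)}{g_N}.$$
Here $N\sim p^{1/a}$, $\psi(g_n)\sim\sqrt{2an^{a-1}}$, and the last term is $O(N^{(1-a)/2})$. Therefore
$$X\sim\frac{2\sqrt a}{1+a}\,\sqrt{2Np}\sim\frac{2\sqrt{2a}}{1+a}\,p^{(1+a)/(2a)} .$$
Inequality (\ref{split}) with Chernoff's bound gives the larger level $N\psi(p/N)\sim\sqrt{2Np}$.

\medskip\noindent{\it Example 3.} Let $\xi$ be standard normal, so that $\psi(d)=\sqrt{2d}$. For an integer $p\ge3$ let $H(n)=\exp(-pn/(n+1))$ if $n<p$, and $H(p)=0$. Then $N=p$ and $L(n)=p/(n+1)$ for $n<p$. Both parts of Lemma 1 apply to the sequence $p/(n(n+1))$, and they give
$$X=\sqrt{2p}\,\big(\log p+O(1)\big).$$

To make the right side of (\ref{split}) at most $2\delta$ one needs $n\ge p$, and then $x\ge(\sqrt2+o(1))p$. Moments do little better. For independent $\eta$ and $q\ge1$ we have $\|S_\eta\|_q\ge c\sqrt q\max(1,\sqrt p\,e^{-p/q})$, since $\Prob(\eta=p)\ge\delta$. So Markov's inequality, applied to any bound for $\|S_\eta\|_q$ valid for all stopping times with this law, yields probability $2\delta$ only at levels
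$$x\ge c\sqrt q\,\max\big(e^{p/q},\sqrt p\big)\ge c\,p/\sqrt{\log p}.$$

\section*{3. Lower bounds.}

Put $\ell(t)=-\log\Prob(\xi>t)$ and $p=L(0)=\max(1,\log(1/\delta))$. With the convention $1/\infty=0$, let
$$\Delta=\Delta(\delta,z)=\sqrt N+\int_0^z\min\big(1,\ p/\ell(t)\big)\,dt .$$
Note that $\Delta(\delta,z_\delta)\le2z_\delta$.

\head{Theorem 2.} {\it Let $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^s\le K$, where $s>2$. Let $0<\eps<1$. There are $c=c(s,K)>0$ and $C=C(s,K,\eps)$ such that for every law of $\eta$, every $\delta\in(0,1)$ and every $z\in[\sqrt N,\infty]$ with $\Delta(\delta,z)<\infty$,
\begin{equation}\label{low1}
V\big((1-\eps)X(\delta,z)-C\Delta(\delta,z)\big)\ge c\delta .
\end{equation}
Moreover,}
\begin{equation}\label{low2}
V(cX_\delta)\ge c\delta .
\end{equation}

We shall cut time into blocks and reverse Chernoff's bound on each block. The number of blocks is unbounded, so the errors must be summable over them. Three lemmas prepare this. In Lemmas 2 and 4 the hypotheses of Theorem 2 are in force.

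\head{Lemma 2.} {\it There are $c_0,c>0$, depending only on $s$ and $K$, such that $\Prob(S_n\ge c_0\sqrt n)\ge c_0$ for all $n\ge0$, and $V_0(cz_\delta)\ge c\delta$.}

\head{Proof.} The Marcinkiewicz--Zygmund inequality gives $\|S_n\|_s\le C\sqrt n$. Since $\E S_n^2=n$, H\"older's inequality yields $2\E S_n^+=\E|S_n|\ge c\sqrt n$. The first claim follows from the Paley--Zygmund inequality for $S_n^+$.

Let $\eta$ be independent of the summands. If $z_\delta=\sqrt N$, then $\Prob(S_\eta\ge c_0z_\delta)\ge c_0H(N-1)\ge c_0\delta$. Otherwise put $q=\Prob(\xi\ge z_\delta)$. Then $A_\delta q\ge\delta$ by the minimality of $z_\delta$, and $Nq\le1$ by Chebyshev's inequality. Fix $n$, and let $I$ count the indices $i\le n\wedge N$ with $\xi_i\ge z_\delta$ and $S_n-\xi_i\ge0$. We have $\E I\ge c_0(n\wedge N)q$ and $\E I^2\le2(n\wedge N)q$. So
$$\Prob(S_n\ge z_\delta)\ge\Prob(I>0)\ge c_0^2(n\wedge N)q/2 .$$
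Averaging over $n$ gives $\Prob(S_\eta\ge z_\delta)\ge c_0^2\delta/2$. $\Box$

\head{Lemma 3.} {\it Let $Y,Y_1,Y_2,\dots$ be centered and i.i.d., with $Y\le y$ and $\Prob(Y=y)\ge e^{-b}$. Let $0<\eps\le1/4$ and $\eps^2u\ge8(b+2)$. Then for every $n\ge1$}
$$\Prob\big(Y_1+\dots+Y_n\ge(1-2\eps)\,n\psi_Y(u/n)\big)\ge2e^{-u}.$$

\head{Proof.} Put $v=(1-\eps)u$ and $b_0=-\log\Prob(Y=y)\le b$. Note that $\eps u\ge16$. If $nb_0\le v$, then all the $Y_i$ equal $y$ with probability at least $e^{-v}\ge2e^{-u}$. This suffices, because $\psi_Y\le y$.

Let $nb_0>v$. For $\lambda\ge0$ put $W=\lambda Y-\varphi_Y(\lambda)$. Then $\E e^W=1$, and the atom at $y$ forces $W\le b_0$. By bounded convergence, $h(\lambda)=\E[We^W]$ is continuous, $h(0)=0$, and $h(\lambda)\to b_0$ as $\lambda\to\infty$. Choose $\lambda>0$ with $nh(\lambda)=v$. For real $w$ we have
$$w^2e^w\le(2+w^+)\int_0^wte^t\,dt=(2+w^+)(we^w-e^w+1).$$
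For $w\le0$ this follows from $e^t\ge e^w$ on $[w,0]$, and for $w\ge0$ from $(t^2e^t)'=(2+t)te^t$. Hence $\E[W^2e^W]\le(2+b)h(\lambda)$.

Let $T=\sum_{i\le n}(\lambda Y_i-\varphi_Y(\lambda))$. Under the probability $e^Td\Prob$ the $Y_i$, $i\le n$, are still i.i.d. There $T$ has mean $v$ and variance at most $(2+b)u\le\eps^2u^2/8$, so the event $\{|T-v|\le\eps u/2\}$ has probability at least $1/2$. Its probability under $\Prob$ is therefore at least $\frac12e^{-v-\eps u/2}\ge2e^{-u}$. On this event
$$\sum_{i\le n}Y_i\ge\frac{(1-2\eps)u+n\varphi_Y(\lambda)}{\lambda}\ge(1-2\eps)\,n\psi_Y(u/n).\qquad\Box$$

\head{Lemma 4.} {\it Let $0<\eps\le1/4$, $\kappa=\eps^2/16$ and
$$J(u)=\frac{\sqrt N}{u}+u\int_0^z\frac{1_{\{\ell(t)\ge\kappa u\}}}{\ell(t)}\,dt .$$
There are $u_0\ge1$, $C_0$ and $C$, depending only on $s,K,\eps$, such that for $u\ge u_0$ and $1\le n\le N$
\begin{equation}\label{block}
\Prob\big(Z_n\ge x(n,u)\big)\ge e^{-u},\qquad x(n,u):=(1-2\eps)\,n\psi_z(u/n)-C_0J(u).
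\end{equation}
In addition,}
\begin{equation}\label{rest}
J(u)\le C\Delta\quad(u_0\le u\le u_0p),\qquad N\psi_z(u_0/N)\le C\Delta .
\end{equation}

\head{Proof.} Choose $u_0\ge32/\eps^2$ with $e^{-\kappa u_0}\le c_0$. For $u\ge u_0$ put $b=\kappa u$, so that $8(b+2)\le\eps^2u$. Let
$$y=z\wedge\min\{t\ge0:\ell(t)\ge b\}.$$
Then $\Prob(\xi\ge y)\ge e^{-b}$. For $y>0$ this holds by the definition of $y$, and for $y=0$ by Lemma 2. Write $\zeta_i=Y_i+Y_i'$, where $Y_i$ is $\xi_i\wedge y$ minus its mean, and $Y_i'$ is $\rho_i=\xi_i\wedge z-\xi_i\wedge y$ minus its mean. Lemma 3 applies to the $Y_i$.

To control the $Y_i'$, put $\beta=\int_y^zdt/\ell(t)$. This is the integral in $J(u)$, and it is finite because $\Delta<\infty$. Since $\ell$ is nondecreasing, $t-y\le\beta\ell(t)$ whenever $y<t<z$ and $\ell(t)<\infty$. Fix $\theta=\theta(s)>0$ with $s(1-2\theta)>2$. For every real $\lambda$ with $\lambda\beta\le\theta$,
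\begin{align*}
\varphi_{Y'}(\lambda)&\le\E(e^{\lambda\rho_1}-1-\lambda\rho_1)
=\int_y^z\lambda\big(e^{\lambda(t-y)}-1\big)e^{-\ell(t)}\,dt\\
&\le\lambda^2\int_y^zte^{-(1-\theta)\ell(t)}\,dt\le\sigma^2\lambda^2,
\end{align*}
where
$$\sigma^2=e^{-\theta b}\int_0^\infty t\,\min(1,Kt^{-s})^{1-2\theta}\,dt=Ce^{-\theta\kappa u}.$$
Taking $1/\lambda=\sigma\sqrt{n/u}+\beta/\theta$, we get
$$n\psi_{Y'}(u/n)\le2\sigma\sqrt{nu}+u\beta/\theta .$$
Taking $\lambda=-\sigma^{-1}\sqrt{u/n}$, we get $\Prob(\sum_{i\le n}Y_i'<-2\sigma\sqrt{nu})\le e^{-u}$. Now $\psi_z\le\psi_Y+\psi_{Y'}<\infty$. Together with Lemma 3, this shows that with probability at least $e^{-u}$
$$Z_n\ge(1-2\eps)\,n\psi_z(u/n)-4\sigma\sqrt{nu}-u\beta/\theta .$$
Since $\sigma\sqrt u\le C/u$, (\ref{block}) follows.

If $u\le u_0p$ and $\ell(t)\ge\kappa u$, then $u/\ell(t)\le\min(1/\kappa,\,u_0p/\ell(t))$. This proves the first bound in (\ref{rest}). As $\E Z_N^2\le N$, Chebyshev's inequality and (\ref{block}) give $x(N,u_0)\le\sqrt{Ne^{u_0}}$, which proves the second. $\Box$

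\head{Proof of Theorem 2.} Write $X=X(\delta,z)$. It is enough to prove (\ref{low1}) for $\eps\le1/4$, with $1-3\eps$ in place of $1-\eps$.

{\it The blocks.} Let $t_0=0$. As long as $r(t_{j-1})\ge2u_0/\eps$, define
$$t_j=\min\{n:r(n)\le(1-\eps)r(t_{j-1})\},$$
$$n_j=t_j-t_{j-1},\qquad u_j=(1-\eps)\big(r(t_{j-1})-r(t_j)\big).$$
The procedure ends at some $t_k\le N$ with $r(t_k)<2u_0/\eps$; possibly $k=0$. For $1\le j\le k$ we have
$$u_0\le\eps\,r(t_{j-1})/2\le u_j\le r(t_{j-1})\le p ,$$
and each $r(t_j)$ is at most $1-\eps$ times its predecessor. Summing geometric series, we get
$$\sum_j\frac1{u_j}\le C,\qquad\sum_{j:\,u_j\le w}u_j\le C\min(w,p)\quad(w>0).$$
Using the second bound with $w=\ell(t)/\kappa$ under the integral in $J$, we find $\sum_jJ(u_j)\le C\Delta$. By (\ref{conc}) and (\ref{rest}),
$$X\le\sum_{j=1}^kn_j\psi_z\Big(\frac{u_j}{(1-\eps)n_j}\Big)+N\psi_z\Big(\frac{2u_0}{\eps N}\Big)
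\le\frac1{1-\eps}\sum_{j=1}^kn_j\psi_z\Big(\frac{u_j}{n_j}\Big)+C\Delta .$$
Consequently
\begin{equation}\label{gain}
\sum_{j=1}^kx(n_j,u_j)\ge(1-3\eps)X-C\Delta .
\end{equation}
Also, for $t_{j-1}\le n<t_j$,
\begin{equation}\label{cost}
u_j+\dots+u_k\le(1-\eps)r(t_{j-1})<r(n)\le1+\log(H(n)/\delta).
\end{equation}

{\it The stopping time.} Let $U,U_0,\dots,U_k$ be uniform on $(0,1)$, independent of each other and of the summands. Let $\F_n$ be generated by these variables and $\xi_1,\dots,\xi_n$. Define the independent events
$$B_0=\{U_0\le\delta e^{u_1+\dots+u_k-1}\},\qquad
B_j=\{Z_{t_j}-Z_{t_{j-1}}\ge x(n_j,u_j),\ U_j\le q_j\}.$$
The threshold in $B_0$ is at most 1, by (\ref{cost}) with $n=0$ if $k\ge1$. By (\ref{block}) we can choose $q_j$ so that $\Prob(B_j)=e^{-u_j}$.

Let $\nu=t_j$ if $B_j$ is the first of $B_0,\dots,B_k$ to fail, and $\nu=t_k$ if none fails. Since $B_j\in\F_{t_j}$, this is a stopping time. For $t_{j-1}\le n<t_j$, (\ref{cost}) gives
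$$\Prob(\nu>n)=\Prob(B_0\cap\dots\cap B_{j-1})=\delta e^{u_j+\dots+u_k-1}\le H(n).$$
For $n\ge t_k$ we have $\Prob(\nu>n)=0$. Thus $F(n):=\Prob(\nu\le n)\ge1-H(n)$ for all $n\ge0$.

The variable $\Gamma=(1-U)F(\nu-1)+UF(\nu)$ is uniform on $(0,1)$. Put
$$\eta=\min\{n:1-H(n)\ge\Gamma\}.$$
Then $\eta$ has exactly the tail $H$. For $n<\nu$ we have $1-H(n)\le F(\nu-1)<\Gamma$, so $\eta\ge\nu$. Since $\eta$ is also a function of $(\nu,U)$, it is a stopping time, and it is $\F_{t_k}$-measurable.

{\it The value of the sum.} The event $B=B_0\cap\dots\cap B_k$ belongs to $\F_{t_k}$ and has probability $\delta/e$. On $B$ we have $\eta\ge t_k$, and $Z_{t_k}$ is at least the left side of (\ref{gain}). Further,
\begin{equation}\label{center}
S_n\ge Z_n-n\E(\xi-z)^+\ge Z_n-N/z\ge Z_n-\sqrt N\qquad(n\le N).
\end{equation}
By Lemma 2, on $B$ the conditional probability of $S_\eta\ge S_{t_k}$ given $\F_{t_k}$ is at least $c_0$. After enlarging $C$ we obtain
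$$\Prob\big(S_\eta>(1-3\eps)X-C\Delta\big)\ge c_0\delta/e .$$
This proves (\ref{low1}).

Finally, (\ref{low1}) with $\eps=1/2$ and $z=z_\delta$ gives $V(X_\delta/2-C_1z_\delta)\ge c\delta$, where $C_1=C_1(s,K)$. If $X_\delta\ge4C_1z_\delta$, this implies (\ref{low2}). Otherwise (\ref{low2}) follows from Lemma 2. $\Box$

\head{Corollary.} {\it Assume (\ref{tail}) and $\E|\xi|^s<\infty$ for some $s>2$. For each of the following fixed laws of $\eta$, as $x\to\infty$,}
$$-\log V(x)\sim\begin{cases}
\alpha x/\psi_\infty(\alpha), & H(n)=e^{-\alpha n},\\[1mm]
(x/\gamma)(\log x)^{1-1/m}, & \eta-1\ \text{Poisson},\\[1mm]
(x/\gamma)^{am/(a+m-1)}, & H(n)=\exp(-n^a),\ a>1,\\[1mm]
\big((1+a)^2x^2/(8a)\big)^{a/(1+a)}, & H(n)=\exp(-n^a),\ 0<a<1 .
\end{cases}$$

\head{Proof.} By (\ref{tail}), $\Delta(e^{-p},\infty)=O(\sqrt N+p^{1/m})$, which is $o(X)$ in Examples 1 and 2. So for each $\eps\in(0,1)$ and all large $p$, Theorems 1 and 2 give $V(X)\le2e^{-p}$ and $V((1-\eps)X)\ge ce^{-p}$. It remains to invert the regularly varying expressions found for $X$. $\Box$

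\medskip
For the last two laws, the moment argument in Theorem 4 of (Migdashiev and Ostrovsky, 2004) gives the smaller power $x^q$, where $1/q=1+1/m+1/(2a)$. In Example 3 we have $\Delta=O(\sqrt p)=o(X)$, so the level $\sqrt{2p}\log p$ found there is also asymptotically exact.

\head{Theorem 3.} {\it There are a symmetric $\xi$ with $\E\xi^2=1$ and a sequence of pairs $(H,\delta)$ along which $V(cX_\delta)/\delta\to0$ for every $c>0$.}

\head{Proof.} For $k\ge1$ let $N_k=2^{k^2}$. Let $\xi$ take each of the values $\pm\sqrt{N_k}$ with probability $q_k=2^{-k-1}/N_k$, and the value 0 otherwise. Fix $k\ge2$, and put
$$H(n)=(n+1)^{-1/2}\quad(n<N_k),\qquad H(N_k)=0,\qquad\delta=\frac1{e\sqrt{N_k}} .$$
Then $N=N_k$, $A_\delta=\E\eta\le2\sqrt N=2e\delta N$, and $z:=z_\delta=\sqrt N$. The elementary bound gives $V(x)\le2e\delta N/x^2$. So it is enough to show that $X_\delta/\sqrt N\to\infty$.

Let $q_k\le d\le1$ and $\lambda_0=z^{-1}\log(8d/q_k)$. Since $\Prob(\zeta_1\ge z)\ge q_k$ and $\lambda_0z\ge2$,
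$$\E e^{\lambda_0\zeta_1}\ge1+q_k(e^{\lambda_0z}-1-\lambda_0z)\ge1+4d\ge e^d .$$
The ratio $\varphi_z(\lambda)/\lambda$ is nondecreasing. Considering $\lambda\le\lambda_0$ and $\lambda\ge\lambda_0$ separately, we get $\psi_z(d)\ge d/\lambda_0$.

Here $L(n)=1+\frac12\log(N/(n+1))$ for $n<N$, so Lemma 1(a) applies to $D_n=1/(4n)$. Grouping the $n$ in the intervals $(2^{-i}N,2^{1-i}N]$, we obtain
$$\frac{X_\delta}{\sqrt N}\ge\sum_{n=1}^N\frac1{4n\log(2^{k+2}N/n)}\ge\frac18\sum_{i=1}^{k^2}\frac1{k+2+i}\longrightarrow\infty .\qquad\Box$$

\section*{4. Bounds for an independent number of summands.}

We return to the setting of the main theorem of (Migdashiev and Ostrovsky, 2004). For independent $\eta$ the sum (\ref{X}) is replaced by a maximum:
$$X^0(\delta,z)=\max_{1\le n\le N}n\,\psi_z\big(L(n-1)/n\big).$$
Apart from the leading constant, the next result is close to what one gets by averaging the estimates for non-random sums cited in Section 1. We include it to compare $V_0$ with $V$.

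\head{Theorem 4.} {\it Let $\E\xi=0$, $\E\xi^2=1$. For all $\eps>0$, $\delta\in(0,1)$ and $z\in(0,\infty]$,
$$V_0\big((1+\eps)X^0(\delta,z)\big)\le(1+1/\eps)\,\delta+A_\delta\Prob(\xi>z).$$
Under the hypotheses of Theorem 2, and with constants of the same kind,}
$$V_0\big((1-\eps)X^0(\delta,z)-C\Delta(\delta,z)\big)\ge c\delta,\qquad V_0\big(cX^0(\delta,z_\delta)\big)\ge c\delta .$$

\head{Proof.} Write $X^0=X^0(\delta,z)$. For $n\le N$, Chernoff's bound and (\ref{conc}) give
$$\Prob\big(Z_n>(1+\eps)X^0\big)\le e^{-(1+\eps)L(n-1)}\le\big(\delta/H(n-1)\big)^{1+\eps}.$$
For $n>N$ the last expression is at least 1. Hence the event $\{\eta>N\}\cup\{Z_\eta>(1+\eps)X^0\}$ has probability at most
$$\sum_{n\ge1}\big(H(n-1)-H(n)\big)\Big(1\wedge\frac{\delta}{H(n-1)}\Big)^{1+\eps}
\le\int_0^1\Big(1\wedge\frac\delta t\Big)^{1+\eps}dt\le\Big(1+\frac1\eps\Big)\delta .$$
The truncation adds $A_\delta\Prob(\xi>z)$, as in Theorem 1.

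For the first lower bound we may take $\eps\le1/4$ and prove it with $1-2\eps$ in place of $1-\eps$. Let $n$ attain the maximum in $X^0$, and put $u=L(n-1)\le p$. If $u<u_0$, then $X^0\le C\Delta$ by (\ref{rest}), and it suffices that $\Prob(S_\eta\ge0)\ge c_0$. If $u\ge u_0$, then (\ref{block}), Lemma 2 and independence give
$$\Prob\big(\eta\ge n,\ Z_n\ge x(n,u),\ S_\eta\ge S_n\big)\ge c_0H(n-1)e^{-u}\ge c_0\delta/e .$$
On this event $S_\eta\ge(1-2\eps)X^0-C\Delta$, by (\ref{rest}) and (\ref{center}). The second lower bound follows from the first and Lemma 2, exactly as (\ref{low2}) did. $\Box$

\medskip
For normal summands $X^0(\delta,\infty)=\max_n\sqrt{2nL(n-1)}$. For the geometric law of Example 1 this gives $X^0\sim p/\sqrt{2\alpha}$ and $X\sim2X^0$. So a stopping time can asymptotically double the level reached with an independent index of the same law, and can do no more. In Example 3 we have $X^0=\sqrt{2p}$, and the ratio $X/X^0\sim\log\log(1/\delta)$ is unbounded.

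\section*{References}

\begingroup\parindent=0pt\parskip=4pt

Bayraktar E., Miller C.W., 2019. Distribution-constrained optimal stopping. Math. Finance, v. 29, 368--406.

Beiglb\"ock M., Eder M., Elgert C., Schmock U., 2018. Geometry of distribution-constrained optimal stopping problems. Probab. Theory Related Fields, v. 172, 71--101.

Bovier A., Kurkova I., 2004. Derrida's generalized random energy models 2: models with continuous hierarchies. Ann. Inst. H. Poincar\'e Probab. Statist., v. 40, 481--495.

Csisz\'ar I., 1984. Sanov property, generalized $I$-projection and a conditional limit theorem. Ann. Probab., v. 12, 768--793.

Deng S., Zhang X., 2026. Distribution-constrained maximum stopping of maximum type. arXiv:2610.01585.

Denisov D., Foss S., Korshunov D., 2010. Asymptotics of randomly stopped sums in the presence of heavy tails. Bernoulli, v. 16, 971--994.

Hahn M.G., Klass M.J., 1997. Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound. Ann. Probab., v. 25, 1451--1470.

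Hitczenko P., 1994. On a domination of sums of random variables by sums of conditionally independent ones. Ann. Probab., v. 22, 453--468.

Hitczenko P., Montgomery-Smith S., 2001. Measuring the magnitude of sums of independent random variables. Ann. Probab., v. 29, 447--466.

Howard S.R., Ramdas A., McAuliffe J., Sekhon J., 2020. Time-uniform Chernoff bounds via nonnegative supermartingales. Probab. Surveys, v. 17, 257--317.

Klass M.J., 1988. A best possible improvement of Wald's equation. Ann. Probab., v. 16, 840--853.

Klass M.J., Nowicki K., 2007. Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case. Electron. J. Probab., v. 12, 1276--1298.

Mallein B., 2015. Maximal displacement in a branching random walk through interfaces. Electron. J. Probab., v. 20, no. 68.

Migdashiev B.M., Ostrovsky E.I., 2004. Exponential bounds for random sums. arXiv preprint, November 2004.

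Rio E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

\endgroup

\end{document}
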